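# Unfinished local runs can hide minima from a multistart solver

Claude

*Autonomous unpublished manuscript*

**Abstract** The multistart algorithm of Larson and Wild (APOSMM) lets every evaluated point suppress new local runs. It is stated to identify all local minima almost surely, even when runs converge only asymptotically. We show that this guarantee is false. In each dimension $2\le n\le15$ we give polynomials with arbitrarily many minimizers, and a descent method with random coordinate trial steps, that meet all its hypotheses. With probability at least $0.99$ the algorithm, run forever, identifies a bounded number of minimizers and misses the global one.

We also bound waiting times, for one worker and nondegenerate objectives whose gradient steps stay in the domain. With uniform trial points and $m\ge2$ minimizers, some minimizer is still without a run after $k$ samples with probability $\Omega(k^{-2/(m+1)})$ under cyclic scheduling. This order is exact when service is capped at $m-1$ runs per sample. A single fixed trial step that can reach another minimizer already makes the mean waiting time infinite. For nondegenerate objectives, deleting one starting condition restores the guarantee and gives an exponential tail.

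**Keywords** Multistart · Global optimization · Parallel optimization algorithms · Lower bounds · Records

**Mathematics Subject Classification** 65K05 · 90C26 · 90C56

## 1 Introduction

This paper concerns the task of identifying every local minimizer of

$$\underset{x\in\mathscr D}{\text{minimize}}\ f(x),\qquad \mathscr D=[-\tfrac12,\tfrac12]^n, \tag{1}$$

by sampling $\mathscr D$ and starting local optimization runs from selected points. Larson and Wild [7] make the selection using all evaluated points, including those of runs still in progress. Their Theorem 2 states that every minimizer is almost surely identified, without requiring that any run finish.

We determine how much of this guarantee survives. A trial point rejected by an unfinished run prevents the higher points around it from starting runs, and is itself forbidden to start one. Near an undiscovered minimizer, the samples must therefore compete with other runs' trial points. They can lose forever.

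In Sect. 4 we give a class of objectives on which the number of identified minimizers is bounded with high probability, however many exist (Theorem 1). With the parameters of [7] this covers $2\le n\le15$. Thus the guarantee cannot be rescued by asking only for a global minimizer, or for a fixed fraction of the minimizers. In Sect. 5 we prove that waiting times can be heavy-tailed on general nondegenerate objectives, with an exact exponent for one schedule (Theorems 2 and 3). Section 6 gives a repair for nondegenerate objectives (Theorem 4).

We keep the notation of [7]. At iteration $k$, the history $H_k=S_k\cup L_k$ consists of the samples $S_k$ and the points $L_k$ evaluated by runs. The sample stream $X_1,X_2,\dots$ is independent and uniform on $\mathscr D$. A run is *live* until it completes or is killed. Its *candidate* is its current estimate of a minimizer, initially its starting point. A point is *lower* than another if its objective value is strictly smaller. We write $\mathscr B(x,r)$ for a Euclidean ball and $\mathscr D_\mu$ for the points at distance at least $\mu$ from the boundary.

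A minimizer is *identified* if it is evaluated exactly, is reported by a completed run, or is the limit of the candidates of a run. This is the most generous reading of the definition in [7].

## 2 Background

Multi-Level Single Linkage (MLSL), due to Rinnooy Kan and Timmer [11,12], starts a run from a sample that has no lower sample within a shrinking radius. Their analysis uses the fact that about half of a small ball around a noncritical point is lower than its center. We use the same idea. Variants are studied by Locatelli [8] and by Locatelli and Schoen [9].

The batch algorithm of [6] also compares with points from local runs, but its analysis assumes that runs finish. The removal of that assumption is the theoretical advance claimed in [7], and the guarantee is repeated in the survey [5, Sect. 8.2]. The later algorithm of Jaiswal and Larson [3] for stochastic objectives compares samples only with samples. We know of no earlier counterexample to the guarantee, or of lower bounds on the delay caused by unfinished runs.

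Our local methods combine standard components: a search step as in [2] and a sufficient decrease test as in [4]. Trial points that stay spread out as a run converges also occur in published methods. For example, the covering step of [1] uses them to ensure convergence to a local minimum.

## 3 Algorithmic details

### 3.1 Algorithmic description

For $\sigma\ge5$, define $r(s)$ by

$$\operatorname{vol}\mathscr B(0,r(s))=\frac{\sigma\log s}{s}, \tag{2}$$

and let $r_k=r(|S_k|)$. The function $r$ decreases for $s\ge3$. In [7], $\sigma=5$.

**Table 1** Conditions for starting a run at $\hat x\in H_k$, labeled as in [7]

| Label | Condition |
|---|---|
| (S1), (S2), (L1), (L2) | No lower point of $H_k$ is within $r_k$ of $\hat x$. (S2) is the part that compares samples with samples. |
| (S3), (L3) | No run has begun at $\hat x$. |
| (S4), (L4) | $\hat x\in\mathscr D_\mu$. |
| (S5), (L5) | No reported minimizer is closer than $\nu$ to $\hat x$. |
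| (L6) | If $\hat x\in L_k$, the run that evaluated it is no longer live. |
| (L7) | If $\hat x\in L_k$, no run has reported it as stationary. |
| (L8) | If $\hat x\in L_k$, it can be reached from a sample satisfying (S2)–(S5) by steps of length at most $r_k$ to successively lower points of $H_k$. |

**Algorithm 1** (from [7]). Give each of $c$ workers a sample, and repeat:

1. Receive an evaluated point, update the history, and advance the point's run if it has one.
2. Start a run at every point that satisfies Table 1.
3. Whenever two live runs have candidates within $2\nu$, kill the younger run.
4. Give the free worker a new sample or a point requested by a live run.

The hypotheses of [7, Theorem 2] are as follows.

- **(H1)** $f$ is $C^2$ and has finitely many local minimizers, all interior.
- **(H2)** The local method reports its candidates, converges to a local minimizer, and is *strictly descent*: $f$ is nonincreasing along the segment from each candidate to the next. Its other evaluations are unrestricted.
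- **(H3)** A run with a candidate within $3\nu$ of a minimizer $x^*$ converges to $x^*$, and $\mathscr B(x^*,\nu)$ is farther than $\mu$ from the boundary.
- **(H4)** In every window of some bounded length, the sample stream and each waiting run are served with probability bounded away from zero.

The *cyclic schedule* suggested in [7] issues one sample, serves each waiting run once, and repeats. It satisfies (H4), because step 3 bounds the number of live runs in terms of $n$ and $\nu$.

The proof in [7] fixes a sample near a minimizer and infers from $r_k\to0$ that this sample can eventually start a run. However, lower points keep arriving as the radius shrinks. In MLSL one can pass to the lowest nearby sample. In Algorithm 1 the lowest nearby point may be excluded by (L6).

### 3.2 Local methods

Suppose that

$$\|\nabla^2f(x)\|<1\quad\text{and}\quad x-\nabla f(x)\in\mathscr D\qquad\text{for all }x\in\mathscr D. \tag{3}$$

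This holds for a small positive multiple of any $C^2$ function whose outward derivative is positive on every closed face of $\mathscr D$.

From the candidate $x$, a *gradient step* evaluates $x-\nabla f(x)$ and makes it the candidate. A *trial step* evaluates a point $y$ and makes it the candidate exactly when $f(y)\le f(x)-\|y-x\|^2$. We consider three methods, none of which reports completion.

- **Method C** alternates gradient and trial steps, beginning with a gradient step. It obtains $y$ from $x$ by redrawing one uniformly chosen coordinate uniformly in $[-\frac12,\frac12]$.
- **Method U** does the same with $y$ uniform on $\mathscr D$.
- **Method F** makes one trial step at $x+d$, for a fixed $d\ne0$, if that point is in $\mathscr D$. It then takes only gradient steps.

**Lemma 1** *Under (3), all three methods are strictly descent.*

*Proof* Suppose the candidate moves from $x$ to $y$, and let $\phi(s)=f(x+s(y-x))$. Then $\phi'(s)\le-\|y-x\|^2$ for some $s\in[0,1]$. This holds at $s=0$ for a gradient step, and by the mean value theorem for a trial step. Since $\phi'$ varies by at most $\|y-x\|^2$ on $[0,1]$, it is nonpositive throughout. □

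## 4 Minima that are never identified

Write $x=(t,z)$ with $t\in\mathbb R$ and $z\in\mathbb R^{n-1}$. Fix $\mu\in(0,\frac12)$ and let $\mathscr I=(-\frac12+\mu,\frac12-\mu)$. A *$w$-valley* is a function

$$f(t,z)=g(t)+\tfrac14\|z\|^2,$$

where $g$ is $C^2$, $|g''|\le\frac12$, and $g'(-\frac12)<0<g'(\frac12)$. We require the critical points of $g$ to be nondegenerate, to lie in $\mathscr I$, and to divide $\mathscr I$ into intervals of length at most $w$.

**Lemma 2** *A $w$-valley satisfies (3). Let Method C start at a point whose first coordinate is not an interior local maximizer of $g$. Then $\|z\|$ at least halves in each pair of steps, and $t$ converges monotonically to the adjacent minimizer of $g$. If the start is in $\mathscr D_\mu$, then $t$ moves by at most $w$ in total.*

*Proof* A gradient step halves $z$ and applies the map $t\mapsto t-g'(t)$. This map is strictly increasing, fixes the critical points, and sends both endpoints inward. It therefore moves $t$ downhill without passing a critical point, and (3) follows. By Lemma 1, an accepted trial step either decreases $\|z\|$ or moves $t$ downhill without passing the minimizer. Hence $t$ is monotone. The gradient steps tend to zero, so its limit is that minimizer. □

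The excluded starting points almost surely never occur in Algorithm 1. To satisfy (H2) literally, let the method begin at such a point with a small move in $t$. Then (H1)–(H3) hold for every sufficiently small $\nu$.

**Assumption 1** Infinitely many samples are received, in the order drawn. At most $\kappa$ samples are received while a live run waits for its next evaluation.

The cyclic schedule satisfies this with $\kappa=c$ when evaluations return in the order issued.

**Theorem 1** *Let $n\ge2$ and $\sigma\ge5$ satisfy*

$$\sigma\sqrt{n/(2\pi)}\,(3/4)^{(n-1)/2}>1. \tag{4}$$

*There are $C,\delta>0$, depending only on $n,\sigma,\mu,\kappa$, with the following property. Apply Algorithm 1 with Method C to any $w$-valley, under Assumption 1 and with $\nu\le w$. For every integer $J\ge1$, with probability at least*

$$1-2n\mu-CJ^{-\delta}-4J^2w,$$

*every run ever started begins at one of $X_1,\dots,X_J$, and at most $J$ minimizers are identified.*

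For $\sigma=5$, the left side of (4) exceeds $2.4$ at $n=2$ and $1.03$ at $n=15$. It is log-concave in $n$, so (4) holds for $2\le n\le15$.

*Proof* Let $\theta=n^{-1}\sqrt{n/(2\pi)}(3/4)^{(n-1)/2}$. By (4), we can fix $b\in(1,2)$ with $\sigma\theta b^{-n-1}>1/n$. In this proof $k$ counts samples and is large. No constant depends on $g$.

*Step 1: the first run.* With probability at least $1-2n\mu$, we have $X_1\in\mathscr D_\mu$. We work on this event. Then $X_1$ starts a run that is live forever, because it is the oldest. Draw this run's random choices in advance, independently of the samples.

Let $\ell=\lceil k/(5\kappa)\rceil$. When sample $k$ is received, the run has completed $2\ell$ pairs of steps. Among its trial points numbered $\ell+1,\dots,2\ell$, call those that redraw the first coordinate *floor points*. By Lemma 2, they satisfy $\|z\|\le k^{-2}/2$. For measurable $\mathscr E\subset[-\frac12,\frac12]$,

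$$\mathbb P(\text{no floor point has first coordinate in }\mathscr E)\le e^{-\ell|\mathscr E|/n}. \tag{5}$$

*Step 2: late starts are unlikely.* Let $k'=\lceil bk\rceil$ and $r=r(k')<\mu$. Call $X_j$, $j\le k'$, *exposed* if it lies in $\mathscr D_\mu$ and has no lower point within distance $r$ among $X_1,\dots,X_k$ and the floor points. A sample that starts a run while the sample count is in $[k,k']$ must be exposed. We show that the expected number of exposed samples is $O(k^{-\delta})$.

Condition on $X_j=x=(t,z)\in\mathscr D_\mu$, and let $\zeta=\|z\|$. We have

$$f(x+p)\le f(x)+\nabla f(x)\cdot p+\tfrac14\|p\|^2.$$

So the points of $\mathscr D$ in an open ball of radius $2\|\nabla f(x)\|\ge\zeta$, with $x$ on its boundary, are lower than $x$. If lower points fill a fraction $\alpha$ of $\mathscr B(x,r)$, then (2) shows that the other samples miss them with probability $O(k^{-\sigma\alpha/b})$. Fix a large constant $A$ and consider four ranges.

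(i) *$\zeta\ge Ar$.* We may take $\alpha=2/5$. The expected number of exposed samples in this range is $O(k^{1-2/b})$.

(ii) *$r/b\le\zeta<Ar$.* The lower points include the intersection of two open balls of radius $\rho=r/b$ whose centers are $\rho$ apart, one center being $x$. This intersection contains a double cone with base radius $\sqrt3\rho/2$ and total height $\rho$.

If $\omega_n$ is the volume of the unit ball, log-convexity of $\Gamma$ gives $\omega_{n-1}/\omega_n\ge\sqrt{n/(2\pi)}$. Hence we may take $\alpha=\theta b^{-n}$. This range has volume $O(r^{n-1})$, so it contributes

$$O\big(kr^{n-1}k^{-\sigma\theta b^{-n-1}}\big)=O\big(k^{1/n-\sigma\theta b^{-n-1}}\log k\big).$$

(iii) *$k^{-2}\le\zeta<r/b$.* Let $\epsilon=(1-1/b)/2$ and

$$\mathscr E=\{t':|t'-t|\le\epsilon r,\ g(t')\le g(t)+\zeta^2/16\}.$$

A floor point with first coordinate in $\mathscr E$ is within $r$ of $x$. Its value is at most $g(t)+\zeta^2/8<f(x)$.

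We bound $|\mathscr E|$ in two ways. On a side of $t$ where $g'(t)(t'-t)\le0$, we have $g(t')\le g(t)+(t'-t)^2/4$. Thus $|\mathscr E|\ge\epsilon\zeta$.

Next, partition $[-\frac12,\frac12]$ into $O(1/r)$ intervals of length at most $\epsilon r$. Let $h(t)$ be the measure of the points $t'$ in the interval of $t$ with $g(t')\le g(t)$. Then $|\mathscr E|\ge h(t)$. In each interval, $\{h\le u\}$ has measure at most $u$, so the integral of $e^{-\lambda h}$ over that interval is at most $1/\lambda$.

By (5), for some constant $a>0$ this range contributes at most

$$k'\int_{-1/2}^{1/2}e^{-akh(t)}\,dt\int_{\mathbb R^{n-1}}e^{-ak\|z\|}\,dz=O\Big(\frac1{rk^{n-1}}\Big)=O(k^{-1/2}).$$

(iv) *$\zeta<k^{-2}$.* The expected number of samples in this range is $O(1/k)$.

Each contribution is $O(k^{-\delta})$ for a suitable $\delta>0$. Sum over $k_0=J$ and $k_{i+1}=\lceil bk_i\rceil$. Except with probability $CJ^{-\delta}$, no sample starts a run once $J$ samples have been received. Small $J$ are covered by enlarging $C$.

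*Step 3: no local point starts a run.* Except with probability $4J^2w$, the first coordinates of $X_1,\dots,X_J$ are pairwise more than $4w$ apart. By Lemma 2, the candidates of runs started from them then stay more than $2w\ge2\nu$ apart. By induction over the iterations, no run is killed and (L6) excludes every point of $L_k$.

Finally, every evaluated point almost surely has $z\ne0$, so no minimizer is evaluated exactly. Only the limits of these at most $J$ runs are identified. □

**Corollary 1** *Let $2\le n\le15$, $\sigma=5$, and $\mu=10^{-4}$. Use Method C and the cyclic schedule on $c$ workers, with evaluations returned in the order issued. There is a $J$ such that, for every large $m$, some polynomial with $m$ nondegenerate minimizers has the following properties for all small $\nu$. Hypotheses (H1)–(H4) hold. With probability at least $0.99$, Algorithm 1 identifies at most $J$ minimizers, and the unique global minimizer is not among them.*

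*Proof* Let $t_1,\dots,t_{2m-1}$ divide $\mathscr I$ equally, and let $g'$ be a small positive multiple of $\prod_i(t-t_i)$. Add a sufficiently small nonzero linear term to $g$. This separates the critical values, since their derivatives with respect to its coefficient are the distinct numbers $t_i$. The result is a $(1/m)$-valley with $m$ minimizers.

Choose $J$ with $CJ^{-\delta}\le0.003$, and note that $2n\mu\le0.003$. The probability that one of $X_1,\dots,X_J$ has first coordinate within $1/m$ of that of the global minimizer is at most $2J/m$. Take $m$ large and apply Theorem 1 and Lemma 2. □

Therefore [7, Theorem 2] is false.

## 5 Waiting times

In a valley, the minimizers lie on a line that the trial points explore. We now show that long delays need no such alignment.

**Assumption 2** The function $f$ is $C^2$, its critical points are nondegenerate, and its local minimizers $x_1^*,\dots,x_m^*$ are interior. The closed balls $\mathscr B(x_i^*,3\nu)$ are disjoint and lie in $\mathscr D_\mu$, and $\nabla^2f$ is positive definite on them.

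Fix $\epsilon_0>0$ so small that

$$\mathscr U_i=\{x\in\mathscr B(x_i^*,\nu):f(x)<f(x_i^*)+\epsilon_0\}\subset\mathscr B(x_i^*,\nu/2)$$

for each $i$. We repeatedly use three consequences.

- A strictly descent run with a candidate in $\mathscr U_i$ keeps its candidates there.
- If $x\in\mathscr U_i$, every lower point within $\nu/2$ of $x$ is in $\mathscr U_i$.
- Points in the same $\mathscr U_i$ are within $2\nu$ of each other, and points in different ones are not.

Let $T_i$ be the number of samples received when a run first has a candidate in $\mathscr B(x_i^*,\nu)$, and let $T=\max_iT_i$.

In this section there is one worker, and the schedule proceeds in *$q$-rounds*. A round consists of one sample, followed by one evaluation for each of the $q$ longest-waiting live runs, or for all of them if there are fewer. For large enough $q$ this is the cyclic schedule.

### 5.1 Two lemmas

Call a finite set $P\subset\mathscr D$ *$r$-screening* if the following holds for every finite $H$ with $P\subset H\subset\mathscr D$. Any point of $H\cap\mathscr D_\mu$ with no lower point of $H$ within distance $r$ is a lowest point of $H\cap\mathscr U_i$ for some $i$. This property is preserved when $P$ or $r$ grows.

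**Lemma 3** *Let Assumption 2 hold and fix $c$. There are $a,C,\delta>0$ such that:*

(A) *For small $r$, a finite set that meets every open ball of radius $ar$ in $\mathscr D$ is $r$-screening.*

(B) *With probability at least $1-Cs^{-\delta}$, a set of $s$ independent uniform points is $r(9s/4)$-screening, and remains so after any $c$ points are deleted.*

*Proof* Scale $f$ so that $\|\nabla^2f\|\le1$. By quadratic growth, there is an $\eta>0$ such that a point within $\eta r$ of $x_i^*$ lies in $\mathscr U_i$ and is within $r$ of every lower point of $\mathscr U_i$. It therefore suffices that $P$ meet

$$\Lambda(x)=\{y\in\mathscr B(x,r):f(y)<f(x)\}$$

for each $x\in\mathscr D_\mu$ at distance at least $\eta r$ from the minimizers.

By Taylor's theorem, $\Lambda(x)$ contains an open ball of radius $\min\{\|\nabla f(x)\|,r/2\}$. By nondegeneracy this radius is of order $r$, unless $\|\nabla f(x)\|\le r$ and $x$ is near a critical point that is not a minimizer.

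In that case, take a unit vector $e$ along which the curvature is at most $-\lambda<0$ near the critical point, with its sign chosen so that $\nabla f(x)\cdot e\le0$. Then $f(x+re/2)\le f(x)-\lambda r^2/8$, and $\|\nabla f\|\le2r$ on $\mathscr B(x,r)$. Hence $\Lambda(x)$ contains a ball of radius $\lambda r/17$. This proves (A).

For (B), let $r=r(9s/4)$ and let $A$ be large. A set of volume $v\le\frac12$ contains at most $c$ of the points with probability $O((1+sv)^ce^{-sv})$.

Points with $\|\nabla f(x)\|<Ar$ lie within $O(r)$ of a critical point. Their sets $\Lambda(x)$ each contain one of $O(1)$ fixed grid cubes of side $ar/(2\sqrt n)$. Each cube has volume of order $(\log s)/s$, so these points contribute a failure probability $O(s^{-\delta})$.

If $\|\nabla f(x)\|\ge Ar$, let $u=\nabla f(x)/\|\nabla f(x)\|$. Then $x+p\in\Lambda(x)$ whenever $\|p\|\le r$ and $u\cdot p<-r/(2A)$. Round $x$ and $u$ to points $x'$ and $u'$ of fixed nets, with errors at most $r/A$ and $1/A$. Then $\Lambda(x)$ contains

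$$\{x'+p:\|p\|\le r-r/A,\ u'\cdot p<-3r/A\}.$$

There are $O(r^{-n})=O(s)$ such sets. For large $A$, each has volume at least $0.48\operatorname{vol}\mathscr B(0,r)\ge\frac{16}{15}(\log s)/s$. A union bound completes the proof. □

Now let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$, and let $V_s=\min_{l\le s}\xi_l$. Index $l$ is a *record* if $\xi_l=V_l$. Rényi [10] proved that the events "$l$ is a record" are independent and have probabilities $1/l$.

**Lemma 4** *Let $0<\gamma<1$, and let $\Sigma\subset\{2,3,\dots\}$ satisfy $\big||\Sigma\cap[1,l]|-\gamma l\big|\le2$ for all $l$. For $1\le s\le N$, let $G(s,N)$ be the event that $\Sigma\cap(s,N]$ contains no record. For $v\in(0,1]$, let*

$$\psi_{s,N}(v)=\mathbb P\big(\xi_l>\min\{v,\xi_{s+1},\dots,\xi_{l-1}\}\text{ for all }l\in\Sigma\cap(s,N]\big).$$

*Then, with $C$ depending only on $\gamma$,*

$$C^{-1}(s/N)^\gamma\le\mathbb P(G(s,N))\le C(s/N)^\gamma,\qquad \psi_{s,N}(v)\le C\Big(\frac{s+1/v}{N}\Big)^\gamma.$$

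*Proof* By Rényi's theorem, $\mathbb P(G(s,N))=\prod_{l\in\Sigma\cap(s,N]}(1-1/l)$. Summation by parts shows that the logarithm of this product is $-\gamma\log(N/s)+O(1)$.

For the second bound, let $s'=s+\lceil1/v\rceil$. We may assume $s'<N$, since otherwise the bound is trivial. The function $\psi_{s',N}$ is nonincreasing, and $\mathbb E\psi_{s',N}(V_{s'})=\mathbb P(G(s',N))$. Since $\mathbb P(V_{s'}\le v)\ge\frac12$, we obtain $\psi_{s',N}(v)\le2\mathbb P(G(s',N))$. Dropping the constraints with $l\le s'$ now gives

$$\psi_{s,N}(v)\le\mathbb E\psi_{s',N}(\min\{v,V_{s'}\})\le\psi_{s',N}(v)+\mathbb E\psi_{s',N}(V_{s'})\le3\mathbb P(G(s',N)).\qquad\square$$

To apply the lemma at $x_i^*$, order $\mathscr D$ by placing $\mathscr U_i$ first and sorting each of the two parts by $f$. The *$i$-score* of a point is the volume of the points that precede it. Level sets of $f$ have measure zero, so the score of a uniform point is uniform on $[0,1]$.

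### 5.2 Uniform trial points

**Theorem 2** *Let $f$ satisfy (3) and Assumption 2 with $m\ge2$. Run Algorithm 1 with Method U and one worker in $q$-rounds, where $q\ge m-1$. There are $C_1,C_2>0$, independent of $k$, such that for all $k\ge1$,*

$$C_1k^{-2/(m+1)}\le\mathbb P(T>k)\le C_2k^{-2/(q+2)}.$$

*In particular, $T$ is almost surely finite and $\mathbb ET=\infty$. The exponents agree when $q=m-1$.*

*Proof* Choose $k_0\ge m$ such that $r(j)<\nu/2$ for all $j\ge k_0$.

*Upper bound.* The trial points $Y_1,Y_2,\dots$ form an independent uniform stream. Every run begins with a gradient step, so at most $qj/2$ trial points precede $X_j$. Merge the two streams in the fixed order that puts $X_j$ at position $j+\lfloor qj/2\rfloor$. These positions, for $j\ge2$, form a set $\Sigma$ as in Lemma 4 with $\gamma=2/(q+2)$.

Suppose $T_i>k$ and $k_0<j\le k$. If $X_j\in\mathscr U_i$, then $\mathscr U_i$ already contains a lower point, since otherwise $X_j$ would start a run. That point is a sample or a trial point, because gradient steps produce candidates. So the $i$-score of $X_j$ almost surely exceeds either $\operatorname{vol}\mathscr U_i$ or an earlier score in the merged stream. If $s$ and $N$ are the positions of $X_{k_0}$ and $X_k$, then

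$$\mathbb P(T_i>k)\le\mathbb E\psi_{s,N}(\min\{\operatorname{vol}\mathscr U_i,V_s\})=O(k^{-\gamma}),$$

because $\mathbb EV_s^{-\gamma}<\infty$. Sum over $i$.

*Lower bound.* Now let $\gamma=2/(m+1)\le2/3$. Fix a large $K$. The *initial phase* ends just before the first trial point that follows sample $K$. Consider the event that:

- all samples of this phase lie in $\bigcup_{i<m}\mathscr U_i$, with $X_i\in\mathscr U_i$ for $i<m$;
- the first $mk_0$ trial points avoid every $\mathscr U_i$;
- the next $\lfloor K/3\rfloor$ trial points form an $r(5K)$-screening set.

This event has positive probability. Indeed, by Lemma 3(A), the last requirement holds if the points visit each of $O(K/\log K)$ grid cubes.

On this event, each $\mathscr U_i$ with $i<m$ receives a run by round $k_0$. Its first run is never killed, and later runs there are killed before they evaluate anything. Thus all local points belong to live runs. The phase contains at most $K+1$ samples and, for large $K$, all the trial points listed. Condition on such an initial phase.

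Let $Z_1,Z_2,\dots$ be the later samples and trial points, in order of evaluation. They are independent and uniform. As long as the same $m-1$ runs are the only live ones, every two rounds contain two samples and $m-1$ trial points. Let $\Sigma$ be the set of sample positions in this periodic pattern. Since $Z_1$ is a trial point, Lemma 4 applies to the $m$-scores of the $Z_l$.

Let $B_s$ be the event that $\{Z_1,\dots,Z_s\}$ is not $r(9s/4)$-screening. Suppose $G(1,N)$ occurs and no $B_s$ occurs for $s=4K,8K,16K,\dots$ with $s\le N$. Then the history is screening at the current radius through the evaluation of $Z_N$. The initial phase ensures this before $Z_{4K}$. From $Z_s$ until just before $Z_{2s}$, the sample count is at most $K+2s\le9s/4$.

Only a lowest point of some $\mathscr U_i$ can therefore start a run. For $i<m$, such a run is killed at once. No sample is a record, so the lowest point of $\mathscr U_m$ is a trial point of a live run, and (L6) excludes it. By induction the periodic pattern persists, and no candidate enters $\mathscr B(x_m^*,\nu)$. For $N=\lceil(k+3)/\gamma\rceil$ this gives $T>k$.

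It remains to show that the screening events are likely even given the rare event $G(1,N)$. The relative order of the first $s$ scores is independent of the unordered set $\{Z_1,\dots,Z_s\}$. The order determines $G(1,s)$, while the set determines $B_s$ and $V_s$. Lemma 4 gives

$$\begin{aligned}
\mathbb P(G(1,N)\cap B_s)&=\mathbb P(G(1,s))\,\mathbb E\big[\psi_{s,N}(V_s)\mathbf 1_{B_s}\big]\\
&\le CN^{-\gamma}\,\mathbb E\big[(1+1/(sV_s))^\gamma\mathbf 1_{B_s}\big]\\
&\le C'N^{-\gamma}\,\mathbb P(B_s)^{1/9}.
\end{aligned}$$

The last step is Hölder's inequality, using $9\gamma/8\le3/4$ and $\mathbb P(sV_s\le u)\le u$.

By Lemma 3(B), the sum over $s=4K,8K,\dots$ is $O(N^{-\gamma}K^{-\delta/9})$, with a constant independent of $K$ and $N$. For large $K$ it is at most half of $\mathbb P(G(1,N))\ge N^{-\gamma}/C$. The lower bound follows. □

### 5.3 A single trial step

Methods C and U make long trial steps forever. One such step per run is enough to make the mean infinite.

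**Theorem 3** *Let $f$ satisfy (3) and Assumption 2 with $m\ge2$. Suppose $x_0=x_m^*-d$ is interior to $\mathscr D_\mu$ and gradient steps from $x_0$ converge to $x_1^*$. Run Algorithm 1 with Method F and one worker in $q$-rounds, where $q\ge1$. Then $\mathbb P(T>k)\ge C_1/k$ for some $C_1>0$ and all $k\ge1$. Hence $\mathbb ET=\infty$.*

*Proof* A trial point $y=x+d$ near $x_m^*$ is rejected, because

$$f(x)-f(y)\le\|\nabla f(y)\|\,\|d\|+\tfrac12\|d\|^2<\|d\|^2.$$

By continuity, there is an $\ell$ such that every run started near $x_0$ is in $\mathscr U_1$ after $\ell$ evaluations. Its candidates avoid $\mathscr B(x_m^*,\nu)$, where gradient steps contract toward $x_m^*$.

Fix a large $K$. Since $x_0$ is not a local maximizer, $\mathscr B(x_0,r(5K)/2)$ contains a ball $\mathscr B'$ on which $\inf f>f(x_0)$. For large $k$, let $\mathscr W_k\subset\mathscr U_m$ be the points of $m$-score at most $1/k$. These sets shrink to $x_m^*$. Consider three independent events.

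1. $X_1+d\in\mathscr W_k$. This has probability $1/k$.
2. The points $X_2,\dots,X_{\ell+1}$ lie in $\mathscr B'$. The points $X_{\ell+2},\dots,X_K$ form an $r(5K)$-screening set and arrive in increasing order of $f$. None of $X_2,\dots,X_K$ lies in $\mathscr W_k$. By Lemma 3(A), this has probability bounded below as $k\to\infty$.
3. None of $X_{K+1},\dots,X_k$ lies in $\mathscr W_k$, and $\{X_{K+1},\dots,X_{K+s}\}$ is $r(9s/4)$-screening for $s=4K,8K,\dots$. By Lemma 3(B), this has probability at least $\frac14-O(K^{-\delta})\ge\frac18$.

Suppose all three occur. Then $X_1$ starts a run that evaluates $y_0=X_1+d$, and $X_1$ blocks $X_2,\dots,X_{\ell+1}$ through round $K$. The run reaches $\mathscr U_1$ before $X_{\ell+2}$ arrives.

Apply the screening property to $\{y_0,X_{\ell+2},\dots,X_K\}$. Each of these samples that lies in $\mathscr D_\mu\setminus\bigcup_{i<m}\mathscr U_i$ has a lower point within $r(5K)$, and that point was evaluated earlier. From sample $K$ onward, the history itself is screening at the current radius.

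By induction, through round $k$ every new run starts in some $\mathscr U_i$ with $i<m$, and either remains live or is killed before evaluating anything. Indeed, $y_0$ is lower than every sample in $\mathscr U_m$, so the lowest point of $\mathscr U_m$ belongs to a live run and is excluded by (L6). Hence $T>k$. □

## 6 Removing the (L6) test

All three lower bounds rest on (L6). Deleting it lets a run's own candidates start further runs, but step 3 of Algorithm 1 kills such duplicates before they cost an evaluation.

**Theorem 4** *Let Assumption 2 and (H2) hold, and delete (L6) from Table 1. Allow any number $c$ of workers and any order of return, provided that infinitely many samples are received and every run that stays live is advanced infinitely often. Then $\mathbb P(T>k)\le Ce^{-\delta k}$ for some $C,\delta>0$. Almost surely, only finitely many runs evaluate a point, every minimizer is identified, and at most one run stays live forever at each minimizer.*

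*Proof* Suppose that $r_k<\nu/2$, that $x_i^*$ has not been reported, and that $\mathscr U_i$ contains a sample lower than every point of $\mathscr U_i$ that has started a run. We claim that a run then starts in $\mathscr U_i$.

The lowest sample in $\mathscr U_i$ satisfies (S2)–(S5). From it, move repeatedly to a lower point of $H_k$ within distance $r_k$, until none exists. This walk stays in $\mathscr U_i$. Its endpoint satisfies all remaining conditions of Table 1, including (L8). The claim follows.

When $j$ samples have been received, they include all but at most $c-1$ of $X_1,\dots,X_j$. For large $j$, the claim shows that $T_i>j$ forces fewer than $c$ of $X_1,\dots,X_j$ to lie in $\mathscr U_i$. This has exponentially small probability.

By Lemma 3(B) and the Borel–Cantelli lemma along powers of two, the history is almost surely screening at the current radius from some iteration onward. All later runs start in the sets $\mathscr U_i$. Each of the finitely many earlier runs ends or converges to a minimizer. So after some iteration $k_1$, all live candidates lie in these sets.

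After $k_1$, the oldest live run in $\mathscr U_i$ cannot be killed. While it is live, new runs there are killed at once. If it completes, (S5) and (L5) forbid further starts there. This proves the statements on the number of runs.

Finally, suppose $x_i^*$ is not identified. Then no run starts in $\mathscr U_i$ after $k_1$. The finitely many earlier starting points differ from $x_i^*$, so almost surely a sample lower than all of those in $\mathscr U_i$ is eventually received there. The claim gives a new start, which is a contradiction. □

## 7 Discussion

Comparing with the whole history can only remove starts from a given set of samples, so it appears to be a harmless economy. Theorem 1 shows that it can remove all but boundedly many starts. Under the hypotheses of Theorem 2 every minimizer is eventually reached, but the tail exponent is at most $2/(m+1)$: each successful run helps to hide the remaining minimizers. Theorem 4 shows that the whole history can be used safely once points of live runs may also start runs. All four theorems hold with or without (L8), which the implementation in [7] omits.

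Our negative results concern runs that do not finish, the case that distinguishes [7] from [6]. A solver that stops at a tolerance releases its points from (L6), so the numerical results of [7] are not contradicted.

Two quantitative questions remain. For $\sigma=5$, our proof of Theorem 1 does not cover $n\ge16$. For the uncapped cyclic schedule, we have proved the lower bound of order $k^{-2/(m+1)}$, but not a matching upper bound.
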